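\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,indentfirst,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\trans}{\mathsf{T}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\title{The Price of Dropping Cross-Level Covariances in Multilevel Kriging:\\ Matching Bounds for Gaussian Simulation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we determine how much accuracy multilevel physics-information-aided Kriging (PhIK) can lose because its kernel omits the covariances between levels. We consider jointly Gaussian levels on a finite grid and $N$ exact measurements. Let $C$ be the covariance of the finest model and $K$ the sum of the covariances of the level increments. For every such model, we study all predictors, including nonlinear and adaptive ones, that know the law of each increment but not their coupling. Over the couplings whose spectrum is dominated by that of $C$ up to constants, the minimax mean squared error is
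$\sum_j\min\{\lambda_j(C),\lambda_N(K)\}$, up to factors in its value and in the index $N$ that depend only on the number $L$ of levels. Providing $M$ independent coupled runs removes only the first $O(M)$ terms. Suppose that level $l$ has rank $O(2^l)$ and variance $O(2^{-bl})$, and that $\lambda_j(C)=O(j^{-1-a})$ with $a>b>0$. Then the optimal rate drops from $N^{-a}$ to $N^{-a(1+b)/(1+a)}$, however large the ensembles are. With random locations and location-dependent nuggets, the multilevel PhIK kernel attains the slower rate, up to a power of $L$, from $N$ samples per level. With exact level statistics, no nugget and maximum-variance active learning, the error is $O(LN^{-b})$, and an example attains this order.
\end{abstract}

\section{Introduction}

Kriging, or Gaussian process regression, reconstructs a field from a few measurements by means of a mean and a covariance function \cite{stein}. When a stochastic model of the field is available, both can be computed from simulations. This is the physics-information-aided Kriging (PhIK) of Yang, Tartakovsky and Tartakovsky \cite{phik}. To save fine simulations, those authors also introduce a multilevel Monte Carlo (MLMC) version. As in \cite{giles}, the finest model is written as a sum of level increments, and each increment is sampled with its own ensemble. The kernel is the sum of the sample covariances of these ensembles.

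This kernel is always positive semidefinite. It is described in \cite{phik} as unbiased, on the ground that the levels are sampled independently. However, independent sampling does not make the increments of one realization uncorrelated. The expectation of the kernel is the sum $K$ of the covariances of the increments, which in general differs from the covariance $C$ of the finest model. Unbiased telescoping estimators exist \cite{hoel,mycek}, but they can be indefinite, and restoring definiteness is a subject in itself \cite{maurais}. It is therefore useful to know whether the cross-level terms matter for prediction, and whether better use of the same ensembles could compensate for their absence.

Existing theory does not settle these questions. Multilevel Gaussian process models with independent increments \cite{kennedy,salatovic} use observations of the separate levels, whereas PhIK measures only their sum. Results on misspecified kernels \cite{stein,tuo,kirchner} treat a given predictor, under parametric or equivalence assumptions on the two covariances. The closest general tool is covariance intersection \cite{julier}, which gives $C\preceq LK$ for $L$ levels under any coupling. It bounds the true error by $L$ times the reported variance, but it makes no use of the decay of the spectrum of $C$. We will see that it can miss the optimal error by a power of the number $N$ of measurements.

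In this work, we answer both questions for jointly Gaussian levels on a finite grid. Consider any method that knows the law of each increment and also receives $M$ independent runs of the whole hierarchy. Over the couplings whose spectrum is dominated by that of $C$ up to constants, the smallest worst-case mean squared error is
\begin{equation}\label{eq:law}
\sum_{j>\min\{M,N\}}\min\{\lambda_j(C),\lambda_N(K)\},
\end{equation}
up to factors in the value and in the indices that depend only on $L$ (Corollary~\ref{cor:law}). This holds around \emph{every} Gaussian model, with no assumption on its eigenvalues or eigenvectors. MLMC-based PhIK corresponds to $M=0$. Thus each leading mode of the field costs $\lambda_N(K)$, as if the exact measurements were noisy.

For geometric hierarchies, we obtain the optimal rate with constants independent of $L$ (Theorem~\ref{thm:rates}). For example, take $a=4$ and $b=1$ in the notation of the abstract. With suitable locations and nuggets, PhIK built from $N$ fine runs alone has error $O(N^{-4})$. No method built from the separate level ensembles can guarantee better than order $N^{-8/5}$, even if these ensembles are infinite. The active learning algorithm of \cite{phik} can have error of order $LN^{-1}$.

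To our knowledge, Eq.~\eqref{eq:law} and the resulting exponent are new. The main step is a construction that changes the coupling of an arbitrary Gaussian hierarchy along hidden directions while preserving the law of every increment. It is combined with classical average-case arguments \cite{traub,novak}. The upper bounds adapt the barrier method of Batson, Spielman and Srivastava \cite{bss}, in the randomized form of Chkifa and Dolbeault \cite{chkifa}, and the range-finder estimate of \cite{halko}.

Section~\ref{sec:method} states the results, Section~\ref{sec:examples} gives three analytical examples, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Methodology}\label{sec:method}

We first fix the framework and state the general bounds. We then turn to the PhIK kernel itself, to convergence rates, and to active learning.

\subsection{Multilevel Kriging framework}

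Let $D$ be a finite grid with positive weights $\nu(x)$ that sum to one, and let $\Vert f\Vert^2=\sum_x\nu(x)f(x)^2$. No constant below depends on $D$ or $\nu$. Covariances are regarded as operators on $L^2(\nu)$. Their eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$ are padded with zeros.

A \emph{hierarchy} is a jointly Gaussian family $\Delta_1,\dots,\Delta_L$ of random fields on $D$. Here $\Delta_1$ is the coarsest model, $\Delta_l$ is the difference between models $l$ and $l-1$, and $u=\sum_l\Delta_l$ is the finest model. We take all means to be zero, which loses no generality, and write
\[
C_l=\Cov(\Delta_l),\qquad K=\sum_{l=1}^LC_l,\qquad C=\Cov(u),\qquad c_j=\lambda_j(C).
\]
The triangle and Cauchy--Schwarz inequalities give, for every $v$,
\begin{equation}\label{eq:ci}
\langle v,Cv\rangle\leq\Big(\sum_l\langle v,C_lv\rangle^{1/2}\Big)^2\leq L\langle v,Kv\rangle .
\end{equation}
The field to be reconstructed is a realization of $u$, independent of all simulations and measured without noise. The \emph{error} of a prediction $\hat u$ is $\E\Vert u-\hat u\Vert^2$, where the expectation covers all randomness.

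Given a mean $\mu$, a kernel $G$, locations $x_1,\dots,x_N$ and nuggets $\alpha_1,\dots,\alpha_N$, Kriging returns
\begin{equation}\label{eq:krig}
\hat u(x)=\mu(x)+g_x^\trans\big(G_N+\diag(\alpha_i)\big)^{-1}y,\qquad
\hat s^2(x)=G(x,x)-g_x^\trans\big(G_N+\diag(\alpha_i)\big)^{-1}g_x,
\end{equation}
where $y_i=u(x_i)-\mu(x_i)$, $(g_x)_i=G(x,x_i)$ and $(G_N)_{ij}=G(x_i,x_j)$. Vanishing nuggets are allowed as a limit. MLMC-based PhIK draws $M_l$ samples of each $\Delta_l$, independently across levels. It uses the sum $\hat\mu$ of the sample means and the sum $\hat K$ of the sample covariances, with divisors $M_l-1$. Monte Carlo (MC) based PhIK is the same procedure with $u$ treated as a single level.

\subsection{The optimal error}

An \emph{$(N,M)$-method} is given $C_1,\dots,C_L$ and $M$ independent copies of the whole vector $(\Delta_1,\dots,\Delta_L)$, which we call \emph{coupled runs}. It measures $u$ at $N\geq1$ locations and outputs a field. It may be randomized and nonlinear, and each location may depend on the previous measurements. Because $C_l$ determines the law of $\Delta_l$, the method can generate separate level ensembles of any size. Hence MLMC-based PhIK is an $(N,0)$-method. So is any variant that reweights the levels, fits hyperparameters to the measurements, or changes the active learning rule.

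Fix a reference hierarchy. Let $\mathcal U$ be the set of hierarchies with the same $C_1,\dots,C_L$ whose finest model has a covariance $C'$ satisfying
\begin{equation}\label{eq:class}
\lambda_{2j-1}(C')\leq4c_j\qquad\text{for all }j\geq1 .
\end{equation}
Let $\mathcal E(N,M)$ be the infimum, over $(N,M)$-methods, of the supremum of the error over $\mathcal U$. The method may depend on the reference hierarchy.

\begin{thm}\label{thm:lower}
Let $\gamma_N=\max_l\lambda_{3N+1}(C_l)$. For every reference hierarchy, $N\geq1$ and $M\geq0$,
\[
\mathcal E(N,M)\geq\frac14\sum_{j>\min\{2M,N\}}\min\{c_j,\gamma_N\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. For the converse, define
\[
\rho_n=\min_{\dim V\leq n}\ \max_{v\perp V,\ \Vert v\Vert\leq1}\Big(\sum_l\langle v,C_lv\rangle^{1/2}\Big)^2 .
\]

\begin{thm}\label{thm:upper}
Let $N\geq12$ and $n=\lfloor N/12\rfloor$. Let $k=0$, or let $k\geq1$ satisfy $2k+1\leq\min\{M,n\}$. There is an $(N,M)$-method whose error on every hierarchy is at most
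\[
10\sum_{j>k}\min\{c_j,\rho_n\}.
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. The method does not need to know the $c_j$. Together, the two theorems give the precise form of Eq.~\eqref{eq:law}.

\begin{corollary}\label{cor:law}
Let $\Phi(p,q)=\sum_{j>p}\min\{c_j,\lambda_{q+1}(K)\}$. For every reference hierarchy, $M\geq0$, $N\geq12$ and $n=\lfloor N/12\rfloor$,
\[
\frac1{4L}\,\Phi\big(\min\{2M,N\},\,3LN\big)\leq\mathcal E(N,M)\leq80L\,\Phi\big(\lfloor\min\{M,n\}/5\rfloor,\,n\big).
\]
\end{corollary}

\begin{proof}
Weyl's inequality gives $\lambda_{3LN+1}(K)\leq L\gamma_N$, which proves the lower bound. Taking $V$ to be spanned by the $n$ leading eigenvectors of $K$ gives $\rho_n\leq L\lambda_{n+1}(K)$. Put $p=\lfloor\min\{M,n\}/5\rfloor$ and apply Theorem~\ref{thm:upper} with $k=2p$ to any member of $\mathcal U$. By Eq.~\eqref{eq:class}, the error is at most
$20\sum_{j>p}\min\{4c_j,\rho_n\}\leq80L\,\Phi(p,n)$.
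\end{proof}

\subsection{PhIK with finite ensembles}

Next, we show that the kernel of \cite{phik} satisfies a bound of the same form once each level has $N$ samples. The eigenvalue $\lambda_{n+1}(K)$ is replaced by
\[
\tau_n=\frac1n\sum_{j>n}\lambda_j(K),
\]
which has the same order when the eigenvalues decay like a power $j^{-1-b}$ with $b>0$.

\begin{thm}\label{thm:phik}
Let $N\geq12$, $n=\lfloor N/12\rfloor$, and $M_l\geq N$ for all $l$. There is a randomized rule that chooses $N$ locations and nuggets from $\hat K$ alone, such that on every hierarchy the prediction \eqref{eq:krig} with $\mu=\hat\mu$ and $G=\hat K$ has error at most
\[
20\sum_{j\geq1}\min\{c_j,L\tau_n\}+4\tau_n .
\]
\end{thm}

The proof is also in Appendix~\ref{app:upper}. The nuggets vary with the location, whereas a single nugget is used in \cite{phik}.

\subsection{Convergence rates}

For $0<b<a$, let $\mathcal H(a,b)$ consist of all hierarchies, on any finite grid and with any number of levels, such that for all $l$ and $j$
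\begin{equation}\label{eq:H}
\operatorname{rank}C_l\leq2^{l+1},\qquad\max_x\Var\Delta_l(x)\leq2^{-bl},\qquad c_j\leq j^{-1-a}.
\end{equation}
The first two conditions describe solvers whose number of unknowns doubles, and whose corrections decay geometrically, from level to level. The third says that the finest model is more compressible than the solvers alone would suggest. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $a$ and $b$.

\begin{thm}\label{thm:rates}
Let $\theta=(1+b)/(1+a)$.

1) For all $N\geq1$ and $M\geq0$, the minimax error of $(N,M)$-methods on $\mathcal H(a,b)$ is
\[
\asymp\big(\min\{N,\ M+N^\theta\}\big)^{-a}.
\]
The lower bound already holds for hierarchies with $L\leq\log_2N+4$.

2) Let $N\geq12$, and use the rule of Theorem~\ref{thm:phik}. On $\mathcal H(a,b)$, MLMC-based PhIK with $M_l\geq N$ has error $\lesssim L^{a/(1+a)}N^{-a\theta}$, and MC-based PhIK with $N$ runs of the finest model has error $\lesssim N^{-a}$.
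\end{thm}

The lower bound is proved in Section~\ref{sec:ex1} and the upper bounds in Appendix~\ref{app:rates}. Note that
\[
b<a\theta<\min\{a,1+b\}.
\]
Thus, however large $a$ is, separate level ensembles cannot guarantee the rate $N^{-1-b}$. Coupled runs improve the order only when $M$ exceeds the order $N^\theta$, and they restore the full rate when $M$ is of order $N$.

\subsection{Active learning}

The active learning algorithm of \cite{phik} repeatedly measures at a maximizer of $\hat s^2$. We analyze it in the limit of infinite ensembles, that is, with $\mu=0$ and $G=K$, starting from no measurements.

\begin{thm}\label{thm:active}
1) For every hierarchy, and for all fixed locations and nuggets, $\E(u(x)-\hat u(x))^2\leq L\hat s^2(x)$.

2) On $\mathcal H(a,b)$, $N$ steps of active learning with zero nugget give error $\lesssim LN^{-b}$.

3) For every $L\geq2$ and $N=2^{L-1}$, there is an $L$-level hierarchy in $\mathcal H(a,b)$, with $C$ of rank one, on which $N$ steps of active learning with any nugget give error $\gtrsim LN^{-b}$. Equality holds in part 1 on half of its grid.
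\end{thm}

Parts 1 and 2 follow quickly from known results (Appendix~\ref{app:rates}), and part 3 is proved in Section~\ref{sec:ex2}. In the worst case, therefore, the maximum-variance rule gains nothing from the decay of the $c_j$.

\subsection{Some discussions}

\subsubsection{Potential drawbacks}

The results are minimax statements. The members of $\mathcal U$ need not be discretizations of one differential equation, and a particular model may be easier than the worst member. The coupled runs are independent draws, so we do not treat methods that choose the inputs of the fine solver. We also do not account for the cost of simulations. When only very few fine runs are affordable, the multilevel kernel may well be preferable, as in the solute transport experiment of \cite{phik}.

\subsubsection{When the cross-level terms matter}

If $\lambda_N(K)$ is comparable to $c_N$ and both decay like a summable power, then Eq.~\eqref{eq:law} has the order of $\sum_{j>N}c_j$. This is a lower bound even when $C$ is known (Lemma~\ref{lem:avg}), so for fixed $L$ only a constant factor is lost. A power of $N$ can be lost when the intermediate models contain errors with a slowly decaying spectrum. Such errors cancel in $u$ but add up in $K$. In that situation the remedy is to keep the fine runs themselves, which are computed anyway when the last increment is sampled.

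\section{Analytical examples}\label{sec:examples}

The first two examples complete the proofs of Theorems~\ref{thm:rates} and~\ref{thm:active}. In both, the weights $\nu$ are uniform and $\varepsilon>0$ is a small constant depending only on $a$ and $b$. The third shows a loss for an actual numerical scheme.

\subsection{A solver error that cancels at the next level}\label{sec:ex1}

Let $\ell$ be the least integer with $2^\ell\geq3N+1$, so that $2^\ell\leq8N$. On a grid of $2^\ell$ points, let $\psi_1,\psi_2,\dots$ be the Walsh functions, which are orthonormal and take the values $\pm1$. With independent standard Gaussian variables $\xi_j$, put
\[
v_l=\varepsilon\sum_{2^{l-1}\leq j<2^l}j^{-(1+a)/2}\xi_j\psi_j,\qquad l=1,\dots,\ell .
\]
Let $e$ be an independent field whose values are independent Gaussian variables of variance $\varepsilon^22^{-b\ell}$. The reference hierarchy is
\[
\Delta_l=v_l\quad(l<\ell),\qquad\Delta_\ell=v_\ell+e,\qquad\Delta_{\ell+1}=-e .
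\]
Then $c_j=\varepsilon^2j^{-1-a}$ for $j<2^\ell$, and $\Var v_l(x)\leq\varepsilon^22^{-a(l-1)}$. Every member of $\mathcal U$ has $\lambda_j(C')\leq4\varepsilon^2(j/2)^{-1-a}$. Hence $\mathcal U\subset\mathcal H(a,b)$ for small $\varepsilon$. All $2^\ell$ eigenvalues of $\Cov(e)$ equal $\varepsilon^22^{-(1+b)\ell}$, so $\gamma_N\gtrsim N^{-1-b}$.

Put $J=\max\{\min\{2M,N\},\lceil N^\theta\rceil\}$. Then $J\leq N$ and $N^{-1-b}\geq J^{-1-a}$. Each term with $J<j\leq2J$ in Theorem~\ref{thm:lower} is therefore $\gtrsim J^{-1-a}$, and $\mathcal E(N,M)\gtrsim J^{-a}$. Since $J\leq2\min\{N,M+N^\theta\}$, this is the lower bound of Theorem~\ref{thm:rates}.

\subsection{Active learning misled by a solver error}\label{sec:ex2}

Let $N=2^{L-1}$, and divide a grid of $2N$ points into halves $D_0$ and $D_1$. Put $\sigma^2=\varepsilon^22^{-bL}$. Let $v=\sigma L^{-1/2}\xi\,\mathbf 1_{D_1}$, with $\xi$ standard Gaussian. Let $e$ be independent of $\xi$, vanish on $D_1$, and have independent Gaussian values of variance $\sigma^2$ on $D_0$. Set
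\[
\Delta_l=v\quad(l\leq L-2),\qquad\Delta_{L-1}=v+e,\qquad\Delta_L=v-e .
\]
Then $u=Lv$, and the only nonzero eigenvalue of $C$ is $L\sigma^2/2$. Because $L2^{-bL}$ is bounded, Eq.~\eqref{eq:H} holds for small $\varepsilon$. With the kernel $C$ and no nugget, one step of active learning recovers $u$ exactly.

Under $K$, each point of $D_0$ has variance $2\sigma^2$ and is uncorrelated with all other points, while the points of $D_1$ have variance $\sigma^2$. For any nugget, the algorithm thus spends its first $N$ steps on the $N$ points of $D_0$. All measurements are zero, so $\hat u=0$ and the error is $L\sigma^2/2\asymp LN^{-b}$. On $D_1$, the mean squared error is $L\sigma^2$ and $\hat s^2=\sigma^2$. This proves part 3 of Theorem~\ref{thm:active}.

\subsection{Advection on a moving mesh}

This example is not Gaussian, is posed on a continuous domain, and does not use the theorems above. On the circle $\mathbb R/2\pi\mathbb Z$ with normalized measure, consider $\partial_tu+\xi\,\partial_xu=0$ with initial value $\cos x$ and a velocity $\xi$ uniform on $[0,2\pi]$. The fine model is the exact solution $u=\cos(x-\xi)$ at $t=1$. The coarse model averages the initial value over $m\geq3$ equal cells and moves the cells with the flow. Since $C(x,x')=\frac12\cos(x-x')$, Kriging with $C$ recovers $u$ from its values at $0$ and $\pi/2$.

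We claim that, for every $\xi$, every function $\hat u=\sum_{i=1}^N\beta_iK(\cdot,x_i)$ satisfies
\begin{equation}\label{eq:adv}
\Vert u-\hat u\Vert\geq\frac1{2+2\sqrt{2N}\,(1+mN)^2}.
\end{equation}
So no choice of locations and nuggets makes Kriging with $K$ converge faster than algebraically.

To prove this, put $s=\sin(\pi/m)/(\pi/m)$, so that $s^2>1/2$. At a frequency $j\equiv1\pmod m$, the cell average of $\cos x$ has a Fourier coefficient of modulus $s^2/(2|j|)$. At $j=1$ the coefficient is $s^2/2$. The kernel $K$ is stationary, and at these frequencies its Fourier coefficients are
\[
\kappa_1=\frac{s^4+(1-s^2)^2}4,\qquad\kappa_j=\frac{s^4}{2j^2}\geq\frac{\kappa_1}{j^2}\quad(j\neq1).
\]
The coefficient of $\hat u$ at $j=1+mk$ is $\kappa_jt_k$, where $t_k=\sum_i\beta_i\mathrm e^{-\mathrm ix_i}z_i^k$ and $z_i=\mathrm e^{-\mathrm imx_i}$. On the unit circle, write $\prod_i|z-z_i|^2=\sum_{|k|\leq N}p_kz^k$. This function is nonnegative, so $|p_k|\leq p_0$, and $p_0>0$. It vanishes at every $z_i$, so $\sum_kp_kt_k=0$. With $\delta=\Vert u-\hat u\Vert$, Parseval's identity and the Cauchy--Schwarz inequality give
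\[
\tfrac12-\delta\leq\kappa_1|t_0|\leq\sum_{0<|k|\leq N}\kappa_1|t_k|\leq(1+mN)^2\sum_{0<|k|\leq N}\kappa_{1+mk}|t_k|\leq(1+mN)^2\sqrt{2N}\,\delta ,
\]
which is Eq.~\eqref{eq:adv}.

\section{Conclusion}\label{sec:concl}

For Gaussian hierarchies, we have determined the minimax error that remains when the level increments are known only separately. On the class $\mathcal H(a,b)$ it is of order $N^{-a(1+b)/(1+a)}$, compared with $N^{-a}$ when $N$ coupled runs are kept. This locates the limit of improvements to MLMC-based PhIK. Changing its locations and nuggets improves the guarantee from $LN^{-b}$ to the optimal rate, up to a power of $L$. No change of the kernel, the predictor or the ensemble sizes improves the exponent further, unless it uses information on how the levels are coupled.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two classical facts about adaptive measurements; compare \cite{traub,novak}.

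\begin{lemma}\label{lem:avg}
Let $z$ be a square-integrable random vector in a Euclidean space of dimension $d$. Let $\hat z$ be computed from $N$ adaptively chosen linear functionals of $z$ and independent randomness.

1) If $z$ is Gaussian with covariance $\Sigma$, then $\E\Vert z-\hat z\Vert^2\geq\sum_{j>N}\lambda_j(\Sigma)$.

2) If the law of $z$ is orthogonally invariant and $N\leq d$, then $\E\Vert z-\hat z\Vert^2\geq(1-N/d)\,\E\Vert z\Vert^2$.
\end{lemma}

\begin{proof}
Condition on the independent randomness.

1) By induction on the number of measurements, the conditional law of $z$ is Gaussian with covariance $\Sigma^{1/2}(I-\Pi)\Sigma^{1/2}$, where $\Pi$ is an orthogonal projection of rank at most $N$. The trace of this covariance is at least $\sum_{j>N}\lambda_j(\Sigma)$.

2) We may assume that the functionals are orthonormal. Let $z_i$ be the component of $z$ orthogonal to the first $i$ of them. By induction, given the first $i$ answers, $z_i$ is orthogonally invariant in a known space of dimension $d-i$. Hence $\E\Vert z_{i+1}\Vert^2=(1-\frac1{d-i})\E\Vert z_i\Vert^2$, and $z_N$ has conditional mean zero. The error is at least $\E\Vert z_N\Vert^2=(1-N/d)\E\Vert z\Vert^2$.
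\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The reference hierarchy lies in $\mathcal U$, so part 1 of the lemma gives
\begin{equation}\label{eq:oracle}
\mathcal E(N,M)\geq\sum_{j>N}c_j .
\end{equation}
This suffices if $2M\geq N$. We may therefore assume that $2M\leq N-1$ and $\gamma:=\gamma_N>0$. Put $m=3N+1$, and choose $l$ with $\lambda_m(C_l)=\gamma$. Let $F$ be the span of $m$ leading eigenvectors of $C_l$, and let $A\succeq\gamma I$ be the restriction of $C_l$ to $F$. We write $P_X$ for the orthogonal projection onto a subspace $X$.

\emph{Step 1: changing the coupling.} Let $g$ and $\eta$ be standard Gaussian vectors in $F$, independent of each other and of the hierarchy. Put
\[
\zeta=\sqrt\gamma\,A^{-1}P_F\Delta_l+(I-\gamma A^{-1})^{1/2}g .
\]
Then $\zeta$ is standard Gaussian in $F$, and $\Cov(\Delta_l,\zeta)=\sqrt\gamma\,P_F$. Thus $\Delta_l-\sqrt\gamma\,\zeta$ is independent of $\zeta$. For $j\leq m$, let
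\[
s_j=1-\frac{\min\{c_j,\gamma\}}{2\gamma}\in[\tfrac12,1],\qquad r_j=\sqrt{1-s_j^2}.
\]
The $r_j$ are nonincreasing, and $\gamma r_j^2=\gamma(1-s_j)(1+s_j)\geq\frac34\min\{c_j,\gamma\}$. Fix an orthonormal basis of $F$. For an orthogonal map $Q$ of $F$, define
\[
S=Q\diag(s_j)Q^\trans,\qquad R=Q\diag(r_j)Q^\trans,\qquad\tilde\zeta=S\zeta+R\eta .
\]
Replace $\Delta_l$ by $\Delta_l+\sqrt\gamma(\tilde\zeta-\zeta)$, and keep the other increments.

For each fixed $Q$, the new increments are jointly Gaussian. Since $S^2+R^2=I$, the vector $\tilde\zeta$ is standard Gaussian. It is also independent of $\Delta_l-\sqrt\gamma\,\zeta$, so the law of increment $l$ is unchanged. The new finest model is
\[
u'=u+\sqrt\gamma(\tilde\zeta-\zeta).
\]
The added term has covariance $B=\gamma\big((S-I)^2+R^2\big)=2\gamma(I-S)$ on $F$, with eigenvalues $\min\{c_j,\gamma\}$, $j\leq m$. From $C'\preceq2C+2B$ and Weyl's inequality, we get $\lambda_{2j-1}(C')\leq4c_j$. Hence the new hierarchy lies in $\mathcal U$ for every $Q$.

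\emph{Step 2: a hidden invariant component.} Draw $Q$ from the Haar measure. It is enough to bound the error averaged over $Q$. We use superscript $0$ for the realization to be predicted and superscripts $1,\dots,M$ for the coupled runs. Let
\[
W_1=\operatorname{span}\{\zeta^i,\tilde\zeta^i:1\leq i\leq M\},\qquad W=W_1+\operatorname{span}\{\zeta^0\},\qquad z=P_{F\ominus W}\tilde\zeta^0 .
\]
Then $d:=m-\dim W_1\geq2N+2$, and $\dim(F\ominus W)=d-1$ almost surely.

Reveal to the method the reference increments and $\zeta^i$ for $0\leq i\leq M$. Suppose that an orthogonal map $O$ of $F$ fixes all the $\zeta^i$. Replacing $(Q,\eta^0,\dots,\eta^M)$ by $(OQ,O\eta^0,\dots,O\eta^M)$ preserves their conditional law and maps each $\tilde\zeta^i$ to $O\tilde\zeta^i$. So the conditional joint law of the $\tilde\zeta^i$ is invariant under all such $O$.

Now reveal also $\tilde\zeta^1,\dots,\tilde\zeta^M$ and $P_W\tilde\zeta^0$. These are fixed by every $O$ that is the identity on $W$. Consequently, given everything revealed, $z$ is orthogonally invariant in $F\ominus W$. The revealed variables determine the coupled runs, and the field to be predicted is a known field plus $\sqrt\gamma\,z$. Each measurement therefore gives one linear functional of $z$. By part 2 of the lemma,
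\begin{equation}\label{eq:hidden}
\mathcal E(N,M)\geq\gamma\,\E\Big[\frac{d-1-N}{d-1}\,\Vert z\Vert^2\Big].
\end{equation}

\emph{Step 3: the size of this component.} Averaging $\Vert z\Vert^2$ over $\eta^0$ alone gives at least $\tr(P_{F\ominus W}R^2)$. The vector $\zeta^0$ is standard Gaussian and independent of $(Q,W_1)$, so
\[
\E[P_{F\ominus W}\mid Q,W_1]=\frac{d-1}d\,P_{F\ominus W_1}.
\]
Since $\dim W_1\leq2M$, we have $\tr(P_{F\ominus W_1}R^2)\geq\sum_{2M<j\leq m}r_j^2$. Also, $(d-1-N)/d\geq\frac12$. Thus Eq.~\eqref{eq:hidden} yields
\[
\mathcal E(N,M)\geq\frac38\sum_{2M<j\leq N}\min\{c_j,\gamma\}.
\]
Together with Eq.~\eqref{eq:oracle}, this gives $\sum_{j>2M}\min\{c_j,\gamma\}\leq(\frac83+1)\,\mathcal E(N,M)\leq4\,\mathcal E(N,M)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:phik}}\label{app:upper}

The following lemma is a regularized form of the sampling method of \cite{bss,chkifa}. We include its proof for completeness.

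\begin{lemma}\label{lem:design}
Let $\phi:D\to\mathbb R^p$ have a nonsingular second moment $T=\sum_x\nu(x)\phi(x)\phi(x)^\trans$. Let $\tau\geq0$ and $N\geq6\tr\big(T(T+\tau I)^{-1}\big)$. There are random locations $x_i$ and weights $w_i>0$, $i\leq N$, with the following property. For every $f$, the minimizer $\hat\beta$ of
\[
\hat J(\beta)=\sum_iw_i\big(f(x_i)-\phi(x_i)^\trans\beta\big)^2+\tau|\beta|^2
\]
satisfies $\E\Vert f-\phi^\trans\hat\beta\Vert^2\leq5\min_\beta J(\beta)$, where $J(\beta)=\Vert f-\phi^\trans\beta\Vert^2+\tau|\beta|^2$.
\end{lemma}

\begin{proof}
Let $\Psi(B)=\tr(TB^{-1})$ and $B_0=(T+\tau I)/4$, so that $\Psi(B_0)\leq2N/3$. We construct
\[
B_i=B_{i-1}-\frac T{2N}+w_i\phi(x_i)\phi(x_i)^\trans\succ0\qquad\text{with}\qquad\Psi(B_i)=\Psi(B_0).
\]
Let $B=B_{i-1}$. Since $T\preceq\Psi(B)B$, the matrix $B'=B-T/(2N)$ satisfies $B'\succeq\frac23B$, and so $\Psi(B')\leq N$. With $Z=(B')^{-1}\succeq B^{-1}$,
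\[
0<\delta:=\Psi(B')-\Psi(B)=\frac{\tr(TZTB^{-1})}{2N}\leq\frac{\tr(TZTZ)}{2N}.
\]
Therefore, the function $h=\delta^{-1}\phi^\trans ZTZ\phi-\phi^\trans Z\phi$ has $\sum_x\nu(x)h(x)\geq2N-N=N$. Draw $x_i$ with probability proportional to $\nu(x)\max\{h(x),0\}$, and put $w_i=1/h(x_i)$. The Sherman--Morrison formula gives $\Psi(B_i)=\Psi(B')-\delta=\Psi(B)$, as required.

For every function $g\geq0$, the conditional expectation of $w_ig(x_i)$ is at most $N^{-1}\sum_x\nu(x)g(x)$. Hence $\E\hat J(\beta)\leq J(\beta)$ for every fixed $\beta$. Moreover, $B_N\succ0$ implies
\[
A:=\tau I+\sum_iw_i\phi(x_i)\phi(x_i)^\trans\succeq\tfrac14(T+\tau I).
\]
Let $\beta_*$ minimize $J$, and put $v=\hat\beta-\beta_*$. Expanding the two quadratic functions at their minimizers gives
\[
J(\hat\beta)=J(\beta_*)+v^\trans(T+\tau I)v\leq J(\beta_*)+4v^\trans Av\leq J(\beta_*)+4\hat J(\beta_*).
\]
Taking expectations completes the proof.
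\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $V_0$ attain the minimum in $\rho_n$, and put $P=I-P_{V_0}$ and $\Sigma=PCP$. By Eq.~\eqref{eq:ci} and eigenvalue interlacing, $\lambda_j(\Sigma)\leq\min\{c_j,\rho_n\}$. If $k=0$, let $V=V_0$. Otherwise, let $V$ be spanned by $V_0$ and the finest fields of $2k+1$ coupled runs. Then $\dim V\leq2n$, and we claim that
\begin{equation}\label{eq:range}
\E\operatorname{dist}(u,V)^2\leq2\sum_{j>k}\lambda_j(\Sigma).
\end{equation}
This is clear for $k=0$. For $k\geq1$, we repeat the argument of \cite{halko}. In an eigenbasis of $\Sigma$, write $Pu=\Sigma^{1/2}g$, and write the projected runs as the columns of $\Sigma^{1/2}\Omega$. The entries of $g$ and $\Omega$ are independent and standard Gaussian. Let subscript $1$ denote the first $k$ coordinates and subscript $2$ the others. Approximating $Pu$ by $\Sigma^{1/2}\Omega\Omega_1^+g_1$ leaves the residual $\Sigma_2^{1/2}(g_2-\Omega_2\Omega_1^+g_1)$. By the formula for the mean of an inverse Wishart matrix, its mean square is
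\[
\big(1+\E\tr(\Omega_1\Omega_1^\trans)^{-1}\big)\tr\Sigma_2=\Big(1+\frac k{(2k+1)-k-1}\Big)\tr\Sigma_2=2\tr\Sigma_2 .
\]
This proves Eq.~\eqref{eq:range}. Finally, apply Lemma~\ref{lem:design} with $\tau=0$ to an orthonormal basis of $V$, or predict zero if $V=\{0\}$. This is possible because $N\geq6\dim V$, and it gives error at most $5\,\E\operatorname{dist}(u,V)^2$.
\end{proof}

For Theorem~\ref{thm:phik}, we also need a bound on the expected resolvent of a sample covariance. It follows from the usual Schur complement argument.

\begin{lemma}\label{lem:wishart}
Let $n\geq1$, $q\geq11n$ and $q'\in\{q-1,q\}$. Let $Z^1,\dots,Z^{q'}$ be independent centered Gaussian vectors with covariance $\Sigma$, and let $\hat\Sigma=q^{-1}\sum_iZ^i\otimes Z^i$. If $B\succeq\tau I\succ0$ and $\sum_{j>n}\lambda_j(\Sigma)\leq n\tau$, then
\[
\E(\hat\Sigma+B)^{-1}\preceq(\tfrac12\Sigma+B)^{-1}.
\]
\end{lemma}

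\begin{proof}
After a change of variables, $B=I$ and $\Sigma=\diag(\sigma_j)$, where the $\sigma_j$ are nonincreasing and $\sum_{j>n}\sigma_j\leq n$. The expectation is diagonal by sign symmetry. Write the $j$th row of the sample matrix as $\sqrt{\sigma_j}\,g_j^\trans$, with $g_j$ standard Gaussian in $\mathbb R^{q'}$. The $j$th diagonal entry of $(\hat\Sigma+I)^{-1}$ is $y/(y+\sigma_j)$, where
\[
y^{-1}=g_j^\trans H^{-1}g_j,\qquad H=qI+\sum_{i\neq j}\sigma_ig_ig_i^\trans .
\]
Let $v$ be the component of $g_j$ orthogonal to all $g_i$ with $i\leq n$, $i\neq j$. By the Cauchy--Schwarz inequality, $y\leq v^\trans Hv/|v|^4$. The vectors $g_i$ with $i>n$, $i\neq j$, are independent of $v$. Also, $|v|^2$ is chi-squared with at least $q-1-n$ degrees of freedom. Hence
\[
\E y\leq(q+n)\,\E|v|^{-2}\leq\frac{q+n}{q-n-3}\leq2 .
\]
The function $y/(y+\sigma_j)$ is concave and nondecreasing, so its expectation is at most $(1+\sigma_j/2)^{-1}$.
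\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phik}]
We may assume $K\neq0$. Write $\hat K(x,x')=\phi(x)^\trans\phi(x')$, using the eigenvectors of $\hat K$ with positive eigenvalues. Apply Lemma~\ref{lem:design} with the parameter $\hat\tau=n^{-1}\sum_{j>n}\lambda_j(\hat K)$. Its hypothesis holds because $\tr(T(T+\hat\tau I)^{-1})\leq2n$. For $f=u-\hat\mu$, the field $\hat\mu+\phi^\trans\hat\beta$ is the prediction \eqref{eq:krig} with nuggets $\alpha_i=\hat\tau/w_i$. If $\hat\tau=0$, it is the limit for nuggets $t/w_i$ as $t\downarrow0$.

Gaussian sample means and sample covariances are independent. Thus $f$ is independent of $\hat K$ and of the design, and its covariance is
\[
\Gamma=C+\sum_lC_l/M_l\preceq C+K/N .
\]
Fix $\tau>\tau_n$. The minimum of $J$ with parameter $\tau$ equals $\tau\langle f,(\hat K+\tau I)^{-1}f\rangle$. The minimum with parameter $\hat\tau$ is at most $1+\hat\tau/\tau$ times as large. Hence the error is at most
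\begin{equation}\label{eq:res}
5\tr\Big(\Gamma\,\E\big[(\tau+\hat\tau)(\hat K+\tau I)^{-1}\big]\Big).
\end{equation}

In distribution, $\hat K=\sum_lq_l^{-1}\sum_{i\leq q_l}Z_l^i\otimes Z_l^i$, where $q_l=M_l-1\geq11n$ and the $Z_l^i$ are independent centered Gaussian fields with covariance $C_l$. Since $C_l\preceq K$, Lemma~\ref{lem:wishart} applies to one level at a time, with the other levels included in $B$. This gives
\[
\E(\hat K+\tau I)^{-1}\preceq(\tfrac12K+\tau I)^{-1}\preceq2(K+\tau I)^{-1}.
\]
The same bound holds if any one sample $Z_l^i$ is deleted from $\hat K$.

Let $P$ project onto the orthogonal complement of $n$ leading eigenvectors of $K$. Then
\[
\hat\tau\leq\frac{\tr(P\hat K)}n=\frac1n\sum_l\frac1{q_l}\sum_{i\leq q_l}\Vert PZ_l^i\Vert^2,
\]
and the right side has mean $\tau_n$. Deleting $Z_l^i$ increases the resolvent and makes it independent of $\Vert PZ_l^i\Vert^2$. Applying this to each term yields $\E[\hat\tau(\hat K+\tau I)^{-1}]\preceq2\tau_n(K+\tau I)^{-1}$. So Eq.~\eqref{eq:res} is at most $20\tau\tr(\Gamma(K+\tau I)^{-1})$.

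Finally, $K\succeq C/L$ implies
\[
\tau\tr\big(C(K+\tau I)^{-1}\big)\leq\sum_j\frac{\tau c_j}{c_j/L+\tau}\leq\sum_j\min\{c_j,L\tau\},
\]
and $\tr(K(K+\tau I)^{-1})/N\leq2n/N\leq1/6$. Letting $\tau\downarrow\tau_n$ proves the theorem.
\end{proof}

\section{Proofs of the upper bounds in Theorems~\ref{thm:rates} and~\ref{thm:active}}\label{app:rates}

\begin{proof}[Upper bounds in Theorem~\ref{thm:rates}]
We repeatedly use the elementary estimate
\begin{equation}\label{eq:sum}
\sum_{j>k}\min\{j^{-1-a},t\}\lesssim\big(k+t^{-1/(1+a)}\big)^{-a}\qquad(k\geq0,\ t>0).
\end{equation}

1) For an integer $s\geq0$, let $V$ be spanned by the ranges of $C_1,\dots,C_s$ and, for each $l>s$, by $n_l=\lfloor2^{s-b(l-s)/2}\rfloor$ leading eigenvectors of $C_l$. Then $\dim V\lesssim2^s$. For a unit vector $v\perp V$, we have $\langle v,C_lv\rangle=0$ for $l\leq s$, and for $l>s$
\[
\langle v,C_lv\rangle\leq\frac{\tr C_l}{n_l+1}\leq2^{-(1+b)s}\,2^{-b(l-s)/2}.
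\]
Summing the square roots shows that $\rho_n\lesssim n^{-1-b}$ once $n$ exceeds a constant depending on $b$. Apply Theorem~\ref{thm:upper} with the largest admissible $k$. By Eq.~\eqref{eq:sum}, the error is $\lesssim(k+N^\theta)^{-a}\lesssim(\min\{N,M+N^\theta\})^{-a}$. For bounded $N$, the prediction $\hat u=0$ suffices.

2) The first $s$ levels have total rank less than $2^{s+2}$, and the remaining levels have total trace $\lesssim2^{-bs}$. Hence $\tau_n\lesssim n^{-1-b}$. If $u$ is instead treated as a single level, then $K=C$ and $\tau_n\lesssim n^{-1-a}$. Both claims follow from Theorem~\ref{thm:phik} and Eq.~\eqref{eq:sum}.
\end{proof}

\begin{proof}[Parts 1 and 2 of Theorem~\ref{thm:active}]
1) Write $\hat u(x)=\sum_i\omega_iu(x_i)$. Let $t$ be the variance that $u(x)-\hat u(x)$ would have if $u$ had covariance $K$. Then $\hat s^2(x)=t+\sum_i\alpha_i\omega_i^2\geq t$. By Eq.~\eqref{eq:ci}, the true variance is at most $Lt$.

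2) We use the following result of \cite[Theorem 3.1]{binev}. Suppose that a compact subset of a Hilbert space has Kolmogorov widths $d_0\leq A$ and $d_n\leq An^{-r}$ for $n\geq1$, where $r>0$. Select $N$ of its elements successively, each as far as possible from the span of the previous ones. Then every element lies within distance $A'AN^{-r}$ of their span, where $A'$ depends only on $r$.

Write $K(x,x')=\phi(x)^\trans\phi(x')$, where $\phi$ has a block of $\operatorname{rank}C_l$ coordinates for each level. With zero nugget, $\hat s(x)$ is the distance from $\phi(x)$ to the span of the $\phi(x_i)$. Active learning is therefore the selection just described, applied to $\phi(D)$, as observed in \cite{santin}. Keeping the first $s$ blocks uses fewer than $2^{s+2}$ coordinates and leaves a squared distance of at most $\sum_{l>s}2^{-bl}$. Thus $d_0\lesssim1$ and $d_n\lesssim n^{-b/2}$. It follows that $\max_x\hat s^2(x)\lesssim N^{-b}$, and part 1 completes the proof.
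\end{proof}

\end{document}
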